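# A Short Proof of the Generalization Bound for the pAp@k Metric

Claude

*Autonomous unpublished manuscript*

## Abstract

The pAp@k metric evaluates a recommender system by comparing its highest-scored relevant items with its highest-scored irrelevant items. Hiranandani et al. (2020) gave a uniform convergence bound for this metric, by an argument that controls eight error terms. In this paper, we prove the bound with two terms, one for each class. Keeping the top of a score distribution only rescales its tail function and clips it at one, and the same map acts on the population and on the sample. This map is Lipschitz, so empirical and population cutoffs never have to be compared. The resulting bound is two-sided, has an explicit constant, and allows tied scores. The same argument also improves the dependence on the selected fraction $\gamma$ from $1/\gamma$ to $1/\sqrt{\gamma}$.

## 1. Introduction

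A recommender system that can display only $k$ items is judged by the top of its ranked list. The pAp@k metric (Budhiraja et al., 2020) reflects this by counting ranking errors between the $k$ highest-scored negatives and the $\beta$ highest-scored positives, where $\beta$ is the smaller of $k$ and the number of positives. Training on this metric is justified only if its empirical value controls its population value for all candidate scoring functions at once. Such a guarantee is the main learning-theoretic result of Hiranandani et al. (2020, Theorem 2).

Two features of pAp@k keep the standard bounds for classification from applying directly. First, the metric is a sum over pairs, so its terms are dependent. Second, an instance enters the sum only if its score clears a cutoff, and this cutoff depends on the scoring function and on the rest of the sample. There is one such cutoff for each class.

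The cutoffs disappear if we ask *how many* selected instances score above a threshold $t$, instead of asking which instances are selected. Consider the example in Table 1. The second row is the first row clipped at $k$. Hence, any estimate of the first row gives an equally accurate estimate of the second, wherever the cutoff may lie.

Table 1: Counts above a threshold for five negatives with scores 9, 7, 5, 3, 1, and $k=2$.

| Threshold $t$ | 10 | 8 | 6 | 4 | 2 | 0 |
|---|---|---|---|---|---|---|
| Negatives scoring above $t$ | 0 | 1 | 2 | 3 | 4 | 5 |
| Top-$k$ negatives scoring above $t$ | 0 | 1 | 2 | 2 | 2 | 2 |

Building on this observation, we make the following contributions:

- We reduce the generalization error of pAp@k, deterministically, to the errors in two clipped tail functions (Section 4).
- We deduce the bound of Hiranandani et al. (2020), in two-sided form and with constant $7$, from the classical Vapnik–Chervonenkis (VC) inequality alone (Section 5).
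- We obtain a sharper dependence on $k$ by feeding the relative VC inequality into the same reduction (Section 5.1).

The original statement needs conventions for ties, for the fraction of positives selected, and for samples of size one. Section 5.2 shows that it is false without them. Complete proofs are in the appendix, and Appendix A contains the entire proof of the main theorem.

## 2. Related Work

Uniform convergence was established for AUC by Agarwal et al. (2005), for partial-AUC by Narasimhan & Agarwal (2017), and for two-way partial-AUC by Yang et al. (2022). The last two results rest on multi-term decompositions of the error. Hiranandani et al. (2020) report that their proof for pAp@k handles eight terms together. Our comparison relies on this description, as we have not consulted their supplementary material.

Shao et al. (2022) and Jiang et al. (2025) simplify the analysis of partial-AUC through instance-wise minimax reformulations. However, their reformulations concern surrogate losses, and in the two-way case they select the lowest-scored positives. They therefore do not give the bound for the 0-1 pAp@k risk. Closer to our approach, Kumagai et al. (2026) start from uniform convergence of score tail probabilities, in order to analyze a one-way partial-AUC estimator built from positive-unlabeled data and estimated thresholds.

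Both ingredients of our proof are classical. Bounding the error of an estimate of $\mathbb{P}[Y<X]$ by a sum of two Kolmogorov distances goes back to Birnbaum & McCarty (1958), and a similar idea gives confidence bands for ROC curves (Campbell, 1994). The clipped tail, together with the splitting of an atom at the cutoff, is the tail distribution behind conditional value-at-risk (Rockafellar & Uryasev, 2002). Thomas & Learned-Miller (2019) derive concentration bounds for that quantity from uniform bands on the distribution function. Our contribution is to notice that these two ideas together prove the pAp@k bound. We prove what we need of both.

## 3. Preliminaries and Background

The sample $S=(S_+,S_-)$ consists of $n_+\ge 2$ positives drawn iid from $\mathcal{D}_+$ and $n_-\ge 2$ negatives drawn iid from $\mathcal{D}_-$, both distributions on an instance space $\mathcal{X}$. We write $\widehat{\mathcal{D}}_\pm$ for the empirical distributions, and $\mathcal{D}(f>t)$ for $\mathcal{D}(\{x: f(x)>t\})$. We make the usual measurability assumptions throughout. Fix $1\le k\le n_-$ and let $\beta=\min(n_+,k)$. Unless stated otherwise, $\gamma_\pm$ are the fractions of the two classes that the metric selects:

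$$\gamma_+=\beta/n_+,\qquad \gamma_-=k/n_-.$$

**Definition 1. Empirical pAp@k risk:** For a scoring function $f:\mathcal{X}\to\mathbb{R}$, let $x^\pm_{(i)}$ be the instance of $S_\pm$ with the $i$-th largest score, with ties broken arbitrarily. Then

$$\widehat{R}_{\text{pAp@k}}(f;S)=\frac{1}{\beta k}\sum_{i=1}^{\beta}\sum_{j=1}^{k}\mathbb{1}\big[f(x^+_{(i)})\le f(x^-_{(j)})\big]. \tag{1}$$

To select the top fraction $\gamma\in(0,1]$ of a distribution $\mathcal{D}$, let $c=\inf\{t:\mathcal{D}(f>t)\le\gamma\}$, which is $-\infty$ when $\gamma=1$. Since $\mathcal{D}(f>c)\le\gamma\le\mathcal{D}(f\ge c)$, there is a largest $\theta\in[0,1]$ for which

$$T_\gamma(f,x)=\mathbb{1}[f(x)>c]+\theta\,\mathbb{1}[f(x)=c]$$

has mean $\gamma$ under $\mathcal{D}$.

**Definition 2. Population pAp@k risk:** With $T_{\gamma_\pm}$ formed under $\mathcal{D}_\pm$,

$$R_{\text{pAp@k}}(f;\mathcal{D})=\frac{1}{\gamma_+\gamma_-}\,\mathbb{E}_{\substack{x^+\sim\mathcal{D}_+\\ x^-\sim\mathcal{D}_-}}\Big[\mathbb{1}[f(x^+)\le f(x^-)]\,T_{\gamma_+}(f,x^+)\,T_{\gamma_-}(f,x^-)\Big]. \tag{2}$$

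Hiranandani et al. (2020) use the selector $\mathbb{1}[\mathcal{D}(f>f(x))\le\gamma]$, which equals $\mathbb{1}[f(x)\ge c]$. Whenever it selects mass $\gamma$, and in particular whenever the scores have no atoms, we have $\theta=1$ and the two definitions coincide.

### 3.1. Background: The VC inequality

For a class $\mathcal{F}$ of scoring functions, let $d\ge1$ be the VC dimension of $\tau_{\mathcal{F}}=\{\operatorname{sign}(f-t): f\in\mathcal{F},\,t\in\mathbb{R}\}$, i.e., of the family of sets $\{f>t\}$. We use the inequality of Vapnik & Chervonenkis (1971), with the growth function bounded by the lemma of Sauer (1972). If $\widehat{\mathcal{D}}$ is the empirical distribution of $n$ iid draws from $\mathcal{D}$, then for every $\epsilon>0$,

$$\mathbb{P}\Big[\sup_{f\in\mathcal{F},\,t\in\mathbb{R}}\big|\mathcal{D}(f>t)-\widehat{\mathcal{D}}(f>t)\big|>\epsilon\Big]\le 4(2n+1)^d e^{-n\epsilon^2/8}. \tag{3}$$

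This is the textbook bound for binary classification, and it involves neither pairs nor ranks. It is the only result cited in the proof of the main theorem.

## 4. Clipped Tails for pAp@k

In this section, both $f$ and $S$ are fixed. We introduce four independent random scores:

- $U_+$ and $U_-$ are the scores of instances drawn from the probability measures $\gamma_\pm^{-1}T_{\gamma_\pm}(f,x)\,d\mathcal{D}_\pm(x)$.
- $\widehat U_+$ and $\widehat U_-$ are the scores of instances drawn uniformly from the top-$\beta$ positives and the top-$k$ negatives of $S$, respectively.

In this notation, (2) and (1) read

$$R_{\text{pAp@k}}(f;\mathcal{D})=\mathbb{P}[U_+\le U_-],\qquad \widehat{R}_{\text{pAp@k}}(f;S)=\mathbb{P}[\widehat U_+\le \widehat U_-]. \tag{4}$$

The first proposition is the general form of Table 1, and it removes the cutoffs.

**Proposition 1.** *For every $t\in\mathbb{R}$,*

$$\mathbb{P}[U_\pm>t]=\min\Big\{1,\frac{\mathcal{D}_\pm(f>t)}{\gamma_\pm}\Big\},\qquad \mathbb{P}[\widehat U_\pm>t]=\min\Big\{1,\frac{\widehat{\mathcal{D}}_\pm(f>t)}{\gamma_\pm}\Big\}.$$

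The second removes the pairs, by replacing one score at a time.

**Proposition 2.** *Let $\delta_\pm=\sup_t\big|\mathbb{P}[U_\pm>t]-\mathbb{P}[\widehat U_\pm>t]\big|$. Then*

$$\big|R_{\text{pAp@k}}(f;\mathcal{D})-\widehat{R}_{\text{pAp@k}}(f;S)\big|\le\delta_++\delta_-.$$

Both statements hold for every $f$ and every sample, so uniformity over $\mathcal{F}$ needs no argument beyond (3).

## 5. Generalization

The map $p\mapsto\min\{1,p/\gamma\}$ is $(1/\gamma)$-Lipschitz. Applying (3) once to each class therefore gives the main theorem.

**Theorem 1.** *Let $\mathcal{F}$ be a class of real-valued functions on $\mathcal{X}$ such that $\tau_{\mathcal{F}}$ has VC dimension $d$, and let $\rho\in(0,1)$. With probability at least $1-\rho$ over $S\sim\mathcal{D}_+^{n_+}\times\mathcal{D}_-^{n_-}$, every $f\in\mathcal{F}$ satisfies*

$$R_{\text{pAp@k}}(f;\mathcal{D})\le\widehat{R}_{\text{pAp@k}}(f;S)+7\left(\frac{1}{\gamma_+}\sqrt{\frac{d\ln n_++\ln 1/\rho}{n_+}}+\frac{1}{\gamma_-}\sqrt{\frac{d\ln n_-+\ln 1/\rho}{n_-}}\right), \tag{5}$$

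*as well as the same inequality with the two risks exchanged. Moreover, (5) remains valid if any $\gamma_+\in(0,\beta/n_+]$ is used in (2) and (5).*

### 5.1. A Sharper Dependence on $k$

The last term of (5) is of order $\sqrt{d\,n_-\ln n_-}/k$, so the bound is vacuous for $k\le\sqrt{n_-}$. However, clipping discards the deviations of sets with large mass, and sets with small mass fluctuate less. Using the relative form of the VC inequality in place of (3), with Section 4 unchanged, gives the following.

**Theorem 2.** *In the setting of Theorem 1, with $\gamma_+=\beta/n_+$, with probability at least $1-\rho$ every $f\in\mathcal{F}$ satisfies*

$$\big|R_{\text{pAp@k}}(f;\mathcal{D})-\widehat{R}_{\text{pAp@k}}(f;S)\big|\le 7\left(\sqrt{\frac{d\ln n_++\ln 1/\rho}{\beta}}+\sqrt{\frac{d\ln n_-+\ln 1/\rho}{k}}\right).$$

Thus, up to logarithms, the effective sample sizes are the numbers of selected instances.

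### 5.2. Comparing the Statements

Inequality (5) is that of Hiranandani et al. (2020, Theorem 2), with $C=7$. Our formulation differs from the printed one in three conventions. Without any one of them, the inequality is false for every constant $C$.

**Ties.** An atom at the cutoff has to be split. Otherwise, take a constant $f$, with $n_+=n_-=4k$ and $\gamma_\pm=1/4$. Its population risk would be $16$ and its empirical risk is $1$, while the error term vanishes as $k\to\infty$.

**Samples of size one.** If $n_+=1$ or $n_-=1$, then (5) still holds for $\rho\le1/2$, because the error term exceeds one. It can fail for $\rho$ near one, because $\ln 1=0$. Take $n_+=1$, $k=n_-$ and $\mathcal{F}=\{x\mapsto x,\ x\mapsto -x\}$, with $\mathcal{D}_-$ uniform on $[-1,1]$ and $\mathcal{D}_+$ uniform on $[-2,-1]\cup[1,2]$. Both functions have population risk $1/2$, and almost surely one has empirical risk $0$. The error term vanishes as $\rho\to1$ and $n_-\to\infty$.

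**The fraction of positives.** The original paper sets $\gamma_+=1$ if the proportion of positives is at most $\gamma_-$, and $\gamma_+=\gamma_-$ otherwise. Theorem 1 covers the first choice whenever $n_+\le k$, and the second whenever $n_+\le n_-$. The only case it does not cover is $\gamma_+>\beta/n_+$. There the population risk includes positives that the empirical risk ignores, and we can determine exactly what this costs.

**Proposition 3.** *If $\beta/n_+<\gamma_+\le1$, then (5) holds, with the same probability, once $b=1-\beta/(n_+\gamma_+)$ is added to its right-hand side. Conversely, there are distributions and a function $f$ with atomless scores such that $R_{\text{pAp@k}}(f;\mathcal{D})=b$ and $\mathbb{E}\,\widehat{R}_{\text{pAp@k}}(f;S)\le1/\sqrt{\beta}$.*

For example, the sizes $(k,n_+,n_-)=(2m,3m,4m)$ lead to the first choice of $\gamma_+$, and $(2m,6m,4m)$ to the second. In both cases $b=1/3$, while the error term vanishes as $m\to\infty$. Hence $b$ cannot be omitted.

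## 6. Conclusion

We showed that uniform convergence of pAp@k follows from the VC inequality in two elementary steps. Selecting the top scores clips a tail function, and the probability of a misranked pair is Lipschitz in each of the two tails. The argument compares no quantiles and needs no concentration inequality for pairs. It also yields a sharper bound when $k$ is small relative to the sample.

## Appendix A. Proof of the Main Theorem

**Proof of Proposition 1.** Consider either class, with cutoff $c$. If $t\ge c$, then $T_\gamma=1$ on $\{f>t\}$, so $\mathbb{E}\big[T_\gamma\mathbb{1}[f>t]\big]=\mathcal{D}(f>t)\le\gamma$. If $t<c$, then $T_\gamma=0$ outside $\{f>t\}$, so the same expectation equals $\gamma\le\mathcal{D}(f>t)$. Dividing by $\gamma$ gives the first formula.

If $N$ of the sampled negatives score above $t$, then exactly $\min(k,N)$ of the top $k$ do. Dividing by $k=\gamma_-n_-$ gives the second formula. The same count, with $\beta=\gamma_+n_+$, applies to the positives. $\square$

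**Proof of Proposition 2.** Conditioning on $U_-$ in the first line and on $\widehat U_+$ in the second,

$$\big|\mathbb{P}[U_+\le U_-]-\mathbb{P}[\widehat U_+\le U_-]\big|\le\sup_t\big|\mathbb{P}[U_+\le t]-\mathbb{P}[\widehat U_+\le t]\big|=\delta_+,$$

$$\big|\mathbb{P}[\widehat U_+\le U_-]-\mathbb{P}[\widehat U_+\le\widehat U_-]\big|\le\sup_t\big|\mathbb{P}[U_-\ge t]-\mathbb{P}[\widehat U_-\ge t]\big|\le\delta_-.$$

The last step uses $\mathbb{P}[U\ge t]=\lim_{s\uparrow t}\mathbb{P}[U>s]$. Add the two lines and use (4). $\square$

**Proof of Theorem 1.** Set $\epsilon_\pm=7\sqrt{(d\ln n_\pm+\ln 1/\rho)/n_\pm}$. For either class, $2n+1\le n^3$ because $n\ge2$, so the right-hand side of (3) is at most $4n^{3d}\cdot n^{-6d}\rho\le\rho/2$. Hence, with probability at least $1-\rho$,

$$\big|\mathcal{D}_\pm(f>t)-\widehat{\mathcal{D}}_\pm(f>t)\big|\le\epsilon_\pm\quad\text{for all } f\in\mathcal{F},\ t\in\mathbb{R}.$$

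On this event, Proposition 1 gives $\delta_\pm\le\epsilon_\pm/\gamma_\pm$ for every $f$, since $p\mapsto\min\{1,p/\gamma\}$ is $(1/\gamma)$-Lipschitz. By Proposition 2, the two risks differ by at most $\epsilon_+/\gamma_++\epsilon_-/\gamma_-$, which is the error term in (5).

For the last claim, note that the first formula of Proposition 1 was proved for any $\gamma_+$. Lowering $\gamma_+$ can therefore only increase $\mathbb{P}[U_+>t]$ for each $t$. So the left-hand side of (5) can only decrease, while the right-hand side increases. $\square$

## Appendix B. Proof of Theorem 2

We use the relative VC inequalities (Boucheron et al., 2005, Theorem 5.1; Cortes et al., 2019). In the setting of (3), write $p=\mathcal{D}(f>t)$ and $q=\widehat{\mathcal{D}}(f>t)$. Then each of the events

$$\{\exists f,t:\ p-q>\epsilon\sqrt{p}\},\qquad\{\exists f,t:\ q-p>\epsilon\sqrt{q}\}$$

has probability at most $4(2n+1)^de^{-n\epsilon^2/4}$.

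With $\epsilon_\pm$ as in Appendix A, this is at most $4n^{3d}\cdot n^{-12d}\rho\le\rho/4$. So with probability at least $1-\rho$, we have $|p-q|\le\epsilon\sqrt{\max(p,q)}$ for both classes and all $f,t$. By symmetry, suppose $p\ge q$. Then

$$0\le\min\Big\{1,\frac p\gamma\Big\}-\min\Big\{1,\frac q\gamma\Big\}=\frac{p}{\max(p,\gamma)}-\frac{q}{\max(q,\gamma)}\le\frac{p-q}{\max(p,\gamma)}\le\frac{\epsilon}{\sqrt\gamma},$$

where the last step uses $\max(p,\gamma)\ge\sqrt{p\gamma}$. Proposition 1 now gives $\delta_\pm\le\epsilon_\pm/\sqrt{\gamma_\pm}$. The theorem follows from Proposition 2, since $\gamma_+n_+=\beta$ and $\gamma_-n_-=k$. $\square$

## Appendix C. Proof of Proposition 3

Let $a=\beta/n_+$ and $\lambda=a/\gamma_+=1-b$. Write $R$ and $R^a$ for the population risks with positive fractions $\gamma_+$ and $a$, and $\widehat R$ for the empirical risk. Since $\min\{1,p/\gamma_+\}\ge\lambda\min\{1,p/a\}$, the first formula of Proposition 1 and conditioning on $U_-$ give $1-R\ge\lambda(1-R^a)$. On the event of Theorem 1, therefore,

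$$R\le\lambda R^a+b\le\lambda\Big(\widehat R+\frac{\epsilon_+}{a}+\frac{\epsilon_-}{\gamma_-}\Big)+b\le\widehat R+\frac{\epsilon_+}{\gamma_+}+\frac{\epsilon_-}{\gamma_-}+b.$$

For the converse, take $f(x)=x$ and let $\mathcal{D}_-$ be uniform on $[1,2]$. Let $\mathcal{D}_+$ spread mass $a$ uniformly on $[2,3]$ and mass $1-a$ uniformly on $[0,1]$. Then $R=1-a/\gamma_+=b$. The number $N$ of sampled positives in $[2,3]$ is binomial, with mean $\beta$ and variance at most $\beta$. Almost surely $\widehat R=\max\{0,1-N/\beta\}$, so $\mathbb{E}\,\widehat R\le\mathbb{E}|N-\beta|/\beta\le1/\sqrt\beta$. $\square$
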